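# The Smoothness Threshold of Infinitely Deep and Infinitely Wide Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonoda and Murata modeled a deep network as a flow whose velocity field is an infinitely wide shallow network, and called the model the *double continuum limit*. We ask what this limit can represent with finite ridgelet norm when the dimension of the space carrying the flow is also unrestricted. In discrete terms, we study ReLU residual networks with bounded weight decay and no bound on size. For inputs in $[0,1]^d$, $d\ge3$, the answer is governed by
$$s_*=\frac d2+1+\frac{3}{4d+2}.$$
Every $C^s$ function with $s>s_*$ is represented by two blocks. A generic $C^s$ function with $s<s_*$ is not represented at any depth. The metric entropy is $\epsilon^{-d/s_*+o(1)}$ at every depth from two to infinity, which also determines the exponent of the minimax regression rate. Finally, two *stacked* hidden layers represent functions that no *composition* of blocks with finite total norm can represent.

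## 1 Introduction

*How much does depth add once the width is infinite?* Without a constraint on the weights, one hidden layer already approximates every continuous function. The question becomes meaningful when the weights are bounded in norm.

Sonoda and Murata (2019) proposed a setting for it. They regard each layer as a transport map, embed all layers in one high-dimensional ground space, and pass to a flow. They then write the transport as an integral of neurons, and suggest comparing deep and shallow networks through the $L^1$ norm of the ridgelet coefficients. They give examples of this double continuum limit but do not determine its size.

We measure its size by the *smoothness threshold*, the infimum of those $s$ for which every $C^s$ function has a representation of finite norm. For one hidden layer, the threshold is known to be $(d+3)/2$. For the double continuum limit we prove that it is
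$$s_*=\frac{d+3}{2}-\frac{d-1}{2d+1}=\frac d2+1+\frac3{4d+2}.\tag{1}$$

### 1.1 Contributions of This Study

- We represent every $C^s$ function, $s>s_*$, by two blocks. The second block therefore lowers the threshold.
- We prove the matching entropy bound, uniformly in the depth, the widths and the dimension of the ground space. Further blocks, even a continuum of them, do not lower the threshold again.
- We show that stacking and composition have different thresholds under weight decay. Two stacked hidden layers have threshold at most $d/2+6/(d+3)<s_*$.

### 1.2 Related Work

#### 1.2.1 What Does One Hidden Layer Represent?

The norm of a shallow network was studied by Barron (1993), Bach (2017) and Ongie et al. (2020), and for vector outputs by Shenouda et al. (2024). Siegel and Xu (2024) found the entropy exponent $2d/(d+3)$. Yang and Zhou (2023) and Mao et al. (2024) proved the corresponding Hölder and Sobolev embeddings.

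#### 1.2.2 Does Depth Help under a Norm Constraint?

Function spaces for deep, infinitely wide networks were developed by E and Wojtowytsch (2020), Chen (2024), and Nakhleh and Nowak (2026). The standard width-free complexity bounds are of Monte Carlo type and correspond to entropy exponent $2$ (Golowich et al., 2018; Barron and Klusowski, 2019).

Parkinson et al. (2024) separated one hidden layer from two in growing dimension. The preprint arXiv:2612.20642 shows that a second hidden layer improves norm-constrained approximation rates in fixed dimension. It is the closest predecessor of our constructions. Bietti and Bach (2021) found that depth does not change the spectral decay of ReLU kernels, where the features are fixed. Our upper bound must cover every choice of features.

#### 1.2.3 Flows of Bounded Norm

E et al. (2022) introduced flow-induced function spaces and bounded their Rademacher complexity. Cheng et al. (2026) studied rates of approximation by flows, with explicit results for ReLU fields in dimension one. Dogariu and Bruna (2026) used Barron norms of velocity fields to define a transport metric. We know of no earlier determination of the exponent with an unrestricted ground space.

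### 1.3 Background

The construction uses ridgelet inversion (Murata, 1996), the parabolic scaling familiar from curvelets, and hashing modulo primes. The upper bound uses Maurey's sampling method (Pisier, 1981), the covering of convex graphs due to Dudley (1974) and Bronshtein (1976), and Bielecki's exponential time weight. Removing local affine parts before sampling goes back to the approximation of zonoids; see Matoušek (1996).

**Organization of This Paper.** Section 2 states the main results. Section 3 treats two blocks, Section 4 arbitrary depth, and Section 5 stacking. The proofs of two propositions are given in the appendices.

## 2 The Double Continuum Limit

Throughout, $d\ge3$, $\Omega=[0,1]^d$ and $\sigma(t)=\max(t,0)$. We write $\operatorname{aco}$ for the absolutely convex hull.

### 2.1 Transport Networks and Flows

**Definition 1.** A *transport network* with $L$ blocks in $\mathbb R^D$ is given by
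$$z_0(x)=(x,0),\qquad z_l=z_{l-1}+\sum_{j\in I_l}c_j\,\sigma(a_j\cdot z_{l-1}-b_j),\qquad |a_j|^2+b_j^2\le1,$$
where the $I_l$ are finite and $a_j,c_j\in\mathbb R^D$. Its *cost* is $\sum_l\sum_{j\in I_l}|c_j|$, and its *outputs* are the functions $w\cdot z_L$ with $|w|\le1$. All these norms are Euclidean.

Let $\mathcal T_L(K)$ be the closure in $C(\Omega)$ of all outputs of cost at most $K$, with $D$ and the widths arbitrary. Let $\mathcal T_\infty(K)$ be the closure of $\bigcup_L\mathcal T_L(K)$.

This definition covers three models.

- *Weight decay.* By homogeneity, bounding the cost by $K$ gives the same functions as dropping the normalization and bounding $\frac12\sum_j(|c_j|^2+|a_j|^2+b_j^2)$ by $K$.
- *Composition.* A composition of shallow networks is a transport network in which each block writes to fresh coordinates.
- *Flows.* Suppose $\dot z_t=\int\sigma(a\cdot z_t-b)\,d\gamma_t(a,b)$, where the $\gamma_t$ are vector measures on the unit ball and $\int_0^1\|\gamma_t\|\,dt\le K$. The field is $\|\gamma_t\|$-Lipschitz, so the Euler scheme with time-averaged fields converges uniformly on $\Omega$. Discretizing the measures gives $w\cdot z_1\in\mathcal T_\infty(K)$.

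### 2.2 Main Results

Let $H_\mu(\mathcal A,\epsilon)$ be the logarithm of the least number of $L^2(\mu)$-balls of radius $\epsilon$, centered in $\mathcal A$, that cover $\mathcal A$. Define $H_\infty$ likewise for the supremum norm. Allowing arbitrary centers changes the radius by at most a factor of two.

**Theorem 1.** *If $s>s_*$, every $f\in C^s(\Omega)$ belongs to $\mathcal T_2(C\|f\|_{C^s}^{1/2})$, where $C=C(d,s)$.*

**Theorem 2.** *For every $K>0$ there is $C=C(d,K)$ such that, for every probability measure $\mu$ on $\Omega$ and $0<\epsilon<1/3$,*
$$H_\mu(\mathcal T_\infty(K),\epsilon)\le C\,\epsilon^{-d/s_*}\log^C(1/\epsilon).$$

**Corollary 3.** *Let $K>0$ and $2\le L\le\infty$, and let $\mu$ be Lebesgue measure.*

1. *$H_\mu(\mathcal T_L(K),\epsilon)=\epsilon^{-d/s_*+o(1)}$.*
2. *For $0<s<s_*$, the functions that belong to some $\mathcal T_\infty(K')$ form a meager subset of $C^s(\Omega)$.*
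3. *For regression over $\mathcal T_L(K)$ from $n$ uniform samples with standard Gaussian noise, the minimax squared $L^2$ risk is $n^{-2s_*/(2s_*+d)+o(1)}$.*

**Proof.** Every ball of $C^s$ has entropy of order $\epsilon^{-d/s}$. For each $s>s_*$, Theorem 1 places such a ball in $\mathcal T_2(K)$. With Theorem 2, this proves the first statement.

For $s<s_*$, Theorem 2 shows that the closed set $\mathcal T_\infty(K')\cap C^s$ contains no ball. This proves the second.

For the third, the risk over a $C^s$ ball is at least $cn^{-2s/(2s+d)}$ (Stone, 1982). The risk over a uniformly bounded class $\mathcal A$ is at most $C\inf_\epsilon\{\epsilon^2+H_\mu(\mathcal A,\epsilon)/n\}$ (Yang and Barron, 1999). ∎

## 3 Composition of Two Blocks

### 3.1 Ridgelet Bounds

For $q:\Omega\to\mathbb R^n$, let $\|q\|_B$ be the least $\Gamma$ for which $q$ is a uniform limit of sums $\sum c_j\sigma(a_j\cdot x-b_j)$ with $|(a_j,b_j)|\le1$ and $\sum|c_j|\le\Gamma$. The following bounds are standard. We include a proof because independence of $n$ matters.

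**Fact 4.**

(a) *For Schwartz $q:\mathbb R^d\to\mathbb R^n$, we have $\|q\|_B\lesssim\|q\|_{H^{(d+3)/2}}$, uniformly in $n$.*

(b) *If a scalar function $e$ has period $T\delta$ in each variable, $T\ge1\ge\delta$, and $|\partial^\beta e|\lesssim_\beta\delta^{-|\beta|}$, then $\|e\|_B\lesssim T^d\delta^{-2}$.*

(c) *Every $\Psi\in C_c^\infty(\mathbb R^k)$ equals $\int\sigma(u\cdot v-b)\,d\gamma(u,b)$ on all of $\mathbb R^k$, for a finite signed measure $\gamma$ of compact support.*

**Proof.** On $[-\sqrt d,\sqrt d]$, a function $g$ equals an affine function plus $\int_{-\sqrt d}^{\sqrt d} g''(b)\sigma(t-b)\,db$. Hence $\|g(u\cdot x)\|_B\lesssim\|g\|_{H^2(-\sqrt d,\sqrt d)}$ for unit vectors $u$. Fourier inversion in polar coordinates gives
$$q(x)=\int_{\mathbb S^{d-1}}q_u(u\cdot x)\,du,\qquad \widehat{q_u}(\tau)=c_d|\tau|^{d-1}\widehat q(\tau u).$$
Cauchy–Schwarz and Plancherel's identity give (a). For (b), apply the one-dimensional bound to each term of the Fourier series.

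For (c), add a dummy variable if necessary so that $k$ is odd. The profiles $\Psi_u$ are then derivatives of the Radon transform. They are compactly supported, and $\Psi_u(t)=\int\Psi_u''(b)\sigma(t-b)\,db$. ∎

### 3.2 Products in the Second Block

Put
$$\mathcal K(q)=\overline{\operatorname{aco}}\{\sigma(a\cdot q):|a|\le1\},\qquad [f]=\inf\{\Gamma\|q\|_B: f\in\Gamma\mathcal K(q)\}.$$
Rescale so that $\Gamma=\|q\|_B$, and let the first block compute $q$. Placing several maps $q$ in separate coordinates shows that $[\,\cdot\,]^{1/2}$ is subadditive and that
$$\textstyle\sum_i f_i\in\mathcal T_2\big(3\sum_i[f_i]^{1/2}\big)\tag{2}$$
for every uniformly convergent series.

A family of functions has *price* $A$ if it lies in $\{a\cdot q:|a|\le A\}$ for a single $q$ with $\|q\|_B\le1$.

**Lemma 5.** *Let $v_1,\dots,v_k$ be random functions, each ranging in a family of price $A\ge1$. For $\Psi\in C_c^\infty(\mathbb R^k)$ and an integrable random scalar $\Xi$,*
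$$\big[\,\mathbb E\,\Xi\,\Psi(v_1,\dots,v_k)\,\big]\lesssim_\Psi A\,\mathbb E|\Xi|.$$

**Proof.** Concatenate the $k$ maps and the constant $1$ into one map $q$. By Fact 4(c), $\Psi(v_1,\dots,v_k)\in C_\Psi A\,\mathcal K(q)$, and this set is closed and absolutely convex. ∎

### 3.3 Representation of Smooth Functions

**Proposition 6.** *Fix $C_0$ and $\vartheta>0$. For all sufficiently small $h$, the following holds. If $F$ is a real Schwartz function with $|F|\le1$ and spectrum in $\{|\omega_1|\ge1/h,\ |\omega|\le C_0/h\}$, then $[F]\lesssim h^{-s_*-\vartheta}$.*

See Appendix A for the proof. The idea is to cut $\Omega$ into cubes of side $r$ and let each neuron of the second block serve all of them. Repeating a ridge of thickness $h$ in every cube has price $1/(rh)$. Giving each cube its own coefficient has price $r^{-d-3/2}$. The two prices agree when $h=r^{d+1/2}$, and this choice produces (1).

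**Proof of Theorem 1.** Extend $f$ to a compactly supported $C^s$ function. A smooth partition of frequency space into dyadic annuli and coordinate cones gives
$$f=f_0+\sum_h\sum_{i\le d}f_{h,i},\qquad \|f_{h,i}\|_\infty\lesssim h^s\|f\|_{C^s}.$$
Here $h$ runs over small dyadic numbers, and $f_{h,i}$ has spectrum as in Proposition 6 after a permutation of coordinates. Fact 4(a) and the identity $t=\sigma(t)-\sigma(-t)$ give $[f_0]\lesssim\|f\|_{C^s}$. Take $\vartheta<s-s_*$ and apply (2). ∎

## 4 Infinitely Many Blocks

### 4.1 A Normal Form Independent of Depth

Call $\Phi$ a *control* of $g:\mathbb R^d\to\mathbb R$ if both $\Phi+g$ and $\Phi-g$ are convex. Let $\mathcal D$ consist of those $g$ having a control $\Phi$ such that $g$ and $\Phi$ are 1-Lipschitz on $\mathbb R^d$ and bounded by $1$ on $\Omega$. This set is absolutely convex. Also $\sigma(\mathcal D)\subset3\mathcal D$, because $2\Phi+\sigma(g)$ controls $\sigma(g)$.

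Fix $K$ and a parameter $0<\eta\le1/6$. Constants may depend on $d$ and $K$, but **not on $\eta$** unless indicated. On the coefficient space $\mathbb R^N$ we use the inner product $\langle\theta,\phi\rangle=N^{-1}\sum_j\theta_j\phi_j$ and its norm.

**Definition 2.** A *chain* $\mathcal N$ consists of $g_1,\dots,g_N\in\mathcal D$, affine functions $\ell_i\in\mathcal D$, vectors $\theta_i\in\mathbb R^N$, and subspaces $V_k\subset\mathbb R^N$ for $k\ge1$, such that
$$g_i=\ell_i+\langle\theta_i,\phi\rangle,\qquad \phi=(\sigma(g_j))_{j\le N},\qquad|\theta_i|\le\eta,$$
$$\dim V_k\le k2^k,\qquad \operatorname{dist}(\theta_i,V_k)^2\le8K^2k2^{-k}.\tag{3}$$
We take $V_k=\mathbb R^N$ when $2^k>N$. Let $\mathcal F$ be the union of $\operatorname{aco}\{\sigma(g_i)\}_{i\le N}$ over all chains.

**Lemma 7.** *Every output of cost at most $K$ is the sum of a 1-Lipschitz linear function and an element of $C_\eta\mathcal F$.*

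**Proof.** Let $N$ be a large power of two. Round each $|c_j|$ up to a multiple of $2K/N$, shrinking $(a_j,b_j)$ to compensate. Split neurons and add zero neurons. We obtain the same network with exactly $N$ neurons, ordered by block, and $c_j=2Ke_j/N$ with $|e_j|=1$. Neuron $i$ reads the neurons $j\le j(i)$, where $j(i)<i$.

Put $\kappa=2K^2/\eta^2$. Let $g_i$ be the preactivation of neuron $i$ multiplied by $e^{-\kappa i/N}/(2\sqrt{d+1})$. Then $g_i=\ell_i+\langle\theta_i,\phi\rangle$, where $\ell_i\in\frac12\mathcal D$ and
$$\theta_{ij}=2K\,e^{-\kappa(i-j)/N}(a_i\cdot e_j)\,\mathbf 1_{j\le j(i)}.$$
Thus $|\theta_i|^2\le2K^2/\kappa=\eta^2$. By induction, $g_i\in(\frac12+3\eta)\mathcal D\subset\mathcal D$.

Let $2^k\le N$. For each dyadic interval $I\subset\{1,\dots,N\}$ of length $N/2,\dots,N/2^k$, consider the operator
$$a\mapsto\big(2Ke^{-\kappa(\max I-j)/N}(a\cdot e_j)\mathbf 1_{j\in I}\big)_j.$$
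Its squared Hilbert–Schmidt norm is at most $4K^2|I|/N$. Let $V_k$ be spanned by the left singular vectors of these operators whose singular values exceed $2K2^{-k/2}$. There are at most $k2^k$ of them.

The segment $\{j\le j(i)\}$ is a disjoint union of at most $k$ such intervals and a remainder shorter than $N2^{-k}$. On each interval, $\theta_i$ is the image of a vector of norm at most one. Each of these at most $k+1$ pieces therefore contributes at most $4K^22^{-k}$ to the squared distance from $V_k$. This proves (3).

The output has the required form with $C_\eta=4K\sqrt{d+1}\,e^\kappa$. ∎

### 4.2 Features of a Fixed Chain

Fix a small $\epsilon_0$, put $\Lambda=\log(1/\epsilon_0)$, and let $X\subset\Omega$ be a grid of mesh comparable to $\epsilon_0$. The functions in $\mathcal F$ are 1-Lipschitz, so we may assume that $\mu$ is supported on $X$. Supremum norms are now taken on $X$, and $\|\cdot\|$ is the $L^2(\mu)$ norm.

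We write $A\lessapprox B$ for $A\le C\Lambda^CB$. A *description of length* $B$ is a choice from at most $e^B$ possibilities, which may depend on earlier choices. Set
$$P=\frac d{s_*}\in\Big[\frac{21}{19},2\Big),\qquad \alpha=\frac{2d}{2d+3}<1.$$

Each chain defines a Hilbert norm
$$\|g\|_{\mathcal N}^2=\inf_{g=\ell+\langle\theta,\phi\rangle}\Big\{|\ell|^2+|\theta|^2+\sum_{k\ge1}k^{-3}2^k\operatorname{dist}(\theta,V_k)^2\Big\},$$
where $|\ell|$ is the Euclidean norm of the coefficients of the affine function $\ell$. Let $\mathcal E_{\mathcal N}$ be its unit ball. Then $\mathcal E_{\mathcal N}\subset C\mathcal D$, and (3) gives $\|g_i\|_{\mathcal N}\le C$.

**Proposition 8.** *For every chain and $\epsilon_0^2\le\lambda,\epsilon\le1$:*

(a) *Some subspace of $L^2(\mu)$ of dimension $\lessapprox\lambda^{-\alpha}$ is within distance $\lambda$ of every element of $\mathcal E_{\mathcal N}$.*

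(b) *$H_\infty(\operatorname{aco}\sigma(\mathcal E_{\mathcal N}),\epsilon)\lessapprox\epsilon^{-P}$.*

See Appendix B for the proof. It remains to show that the freedom to choose the chain does not increase the exponent.

### 4.3 Several Neurons at Once

Define the finite quantity
$$\mathsf B=\sup_{\epsilon\ge\epsilon_0}\epsilon^PH_\mu(\mathcal F,\epsilon).$$
Let $\mathcal V_n\subset L^2(\mu;\mathbb R^n)$ consist of the maps $Y=U(\sqrt{\pi_i}\,g_i)_{i\le N}$. Here the $g_i$ come from any chain, $\pi$ is a probability vector, and $U$ is a contraction for the ordinary Euclidean norms. Such a map satisfies $\sum_m\|Y_m\|_{\mathcal N}^2\le C$.

Project the coordinates of $Y$ onto the subspace of Proposition 8(a). The resulting map takes its values in a subspace of dimension $\lessapprox\lambda^{-\alpha}$. Projecting the values of $Y$ onto this second subspace gives a contraction $U'$ and $Y'\in\mathcal V_{n'}$ with
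$$\|Y-U'Y'\|\le C\lambda,\qquad n'=\min\big(n,\lceil C\Lambda^C\lambda^{-\alpha}\rceil\big).\tag{4}$$

**Lemma 9.** *If $\log n\lesssim\Lambda$ and $C\max(\eta^{0.01}\epsilon_0,\epsilon_0^2)\le\lambda\le1$, then*
$$H_\mu(\mathcal V_n,\lambda)\le C\Lambda^Cn\lambda^{-\alpha}+C\eta^{0.01}\,\mathsf B\sqrt n\,\lambda^{-P}.$$

**Proof.** The matrix $U'$ in (4) has a description of length $Cnn'\Lambda$. It therefore suffices to prove the bound with first term $C\Lambda n^2$ and apply it in dimension $n'$.

Write $Y=Y^{\rm aff}+\Theta\phi$, where $\Theta v=U(\sqrt{\pi_i}\langle\theta_i,v\rangle)_i$. We have $\|\Theta\|\le\eta$. By (3), the restriction of $\Theta$ to $V_k^\perp$ has squared Hilbert–Schmidt norm at most $8K^2k2^{-k}$. Its singular values thus satisfy $s_{2k2^k}(\Theta)\le C2^{-k}$, and so
$$s_m(\Theta)\le\min(\eta,Cm^{-0.99})\le C\eta^{0.01}m^{-0.98}.$$

The singular value decomposition gives $\Theta\phi=\sum_{m\le n}s_mu_mF_m$, with orthonormal $u_m$ and $F_m=\langle v_m,\phi\rangle$, $|v_m|=1$. By Cauchy–Schwarz, $F_m\in\mathcal F$.

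Describe $F_m$ with accuracy $\delta_m=c\lambda\eta^{-0.01}m^{0.47}\ge\epsilon_0$. The squared error is at most $\sum_m s_m^2\delta_m^2\le Cc^2\lambda^2$. Since $0.47P>1/2$, the total length is at most
$$\mathsf B\sum_{m\le n}\delta_m^{-P}\le C\eta^{0.01}\mathsf B\sqrt n\,\lambda^{-P}.$$
The vectors $s_mu_m$ and the affine part require length $C\Lambda n^2$. ∎

### 4.4 Entropy of the Double Continuum Limit

**Proof of Theorem 2.** We describe an arbitrary $f\in\mathcal F$ with accuracy $O(\epsilon)$. Write $f=\mathbb E[\varsigma\,\sigma(g_i)]$, where $i$ has law $\pi$ and the sign $\varsigma=\pm1$ may depend on $i$. Put $h=\epsilon^{1/s_*}$, so that $\epsilon^{-P}=h^{-d}$ and $\epsilon\le h^2$. For $d\ge3$,
$$4\alpha\le d,\qquad \alpha+2P<d,\qquad h^{4-2\alpha}\epsilon^{-2}\le h^{-d}.\tag{5}$$
The middle inequality is checked directly for $d=3,4$, and follows from $\alpha+2P<5$ otherwise. The last amounts to $\frac{2d-3}{2d+3}\le\frac{2d-2}{2d+1}$.

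If $\epsilon\ge\Lambda^{-C'}$ for a fixed $C'$, the bound $O(\epsilon^{-d})$ for Lipschitz functions already gives $H_\mu(\mathcal F,\epsilon)\lessapprox1$. We may therefore assume $\epsilon<\Lambda^{-C'}$ with $C'$ large.

*Step 1: a reference chain.* Apply (4) to $(\sqrt{\pi_i}g_i)_i$ with $\lambda=h^2$. Replace $Y'$ by an element $\widetilde Y$ of a fixed $h^2$-net of $\mathcal V_{n'}$. To each net element attach one chain $\widetilde{\mathcal N}$ that realizes it. By Lemma 9 and (5), this choice has length at most
$$C\Lambda^Ch^{-4\alpha}+C\eta^{0.01}\mathsf B\Lambda^Ch^{-\alpha-2P}\le C(\Lambda^C+\eta^{0.01}\mathsf B)\,\epsilon^{-P}.$$

For $\pi_i>0$, put $\tilde g_i=(U'\widetilde Y)_i/\sqrt{\pi_i}$. These functions need not be described. They satisfy
$$\mathbb E\|g_i-\tilde g_i\|^2\lesssim h^4,\qquad \mathbb E\|\tilde g_i\|_{\widetilde{\mathcal N}}^2\lesssim1.$$

Let $4^{k_1}$ be the least power of four that is at least $h^4/\epsilon^2$. Let $\widehat{\mathbb E}$ denote the average over $4^{k_1}$ independent copies of $(i,\varsigma)$. By the variance identity and Markov's inequality, some sample satisfies both
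$$\big\|(\mathbb E-\widehat{\mathbb E})\,\varsigma(\sigma(g_i)-\sigma(\tilde g_i))\big\|\lesssim\epsilon,\qquad \widehat{\mathbb E}\|\tilde g_i\|_{\widetilde{\mathcal N}}\lesssim1.$$
Up to an error $O(\epsilon)$, we then have
$$f=(\mathbb E-\widehat{\mathbb E})[\varsigma\,\sigma(\tilde g_i)]+\widehat{\mathbb E}[\varsigma\,\sigma(g_i)].$$
The first term belongs to $C\operatorname{aco}\sigma(\mathcal E_{\widetilde{\mathcal N}})$. Proposition 8(b) describes it with length $\lessapprox\epsilon^{-P}$.

*Step 2: thinning the sample.* Suppose that the remaining term is
$$f_k=4^{-k}\sum_{m\le4^k}\varsigma_m\sigma(g_{i_m}).$$
Initially $k=k_1$. The vector $2^{-k}(g_{i_m})_m$ lies in $\mathcal V_{4^k}$. Describe the signs, and describe this vector by $2^{-k}(\hat g_m)_m$ with accuracy
$$\lambda_k=2^k\epsilon/(k+1)^2\ge\epsilon/3.$$

If $k=0$, we are done. Otherwise draw $4^{k-1}$ of the indices $m$ with replacement. For some draw, the full and subsampled averages of $\varsigma_m(\sigma(g_{i_m})-\sigma(\hat g_m))$ differ by at most $2\epsilon/(k+1)^2$. Describe this draw. Up to that error, $f_k$ is now a known function plus a term $f_{k-1}$ of the same form.

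The errors sum to $O(\epsilon)$. By Lemma 9, the lengths sum to at most
$$C\Lambda^Ch^{4-2\alpha}\epsilon^{-2}+C\eta^{0.01}\mathsf B\,\epsilon^{-P}\sum_{k\ge0}2^{k(1-P)}(k+1)^{2P}.$$
The series converges because $P>1$.

*Step 3: closing the inequality.* By (5), we have obtained
$$H_\mu(\mathcal F,C_1\epsilon)\le C(\Lambda^C+\eta^{0.01}\mathsf B)\,\epsilon^{-P},$$
with $C$ and $C_1$ independent of $\eta$. For small $\eta$ and $\epsilon_0$, every use of Lemma 9 is valid whenever $C_1\epsilon\ge\epsilon_0$. Hence
$$\mathsf B\le C\Lambda^C+C\eta^{0.01}\mathsf B.$$
Fix $\eta=\eta(d,K)$ so that the last coefficient is at most $1/2$. Then $H_\mu(\mathcal F,\epsilon_0)\lessapprox\epsilon_0^{-P}$, and Lemma 7 completes the proof. ∎

## 5 Inequivalence between Stacking and Composition

A *stack* with two hidden layers is a function $W_3\sigma(W_2\sigma(W_1x-b))$. In a composition of two shallow networks, the middle matrix is instead the product of a decoder and an encoder. Weight decay thus controls its Frobenius norm in a stack and its nuclear norm in a composition.

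Sonoda and Murata relate stacked and composed denoising autoencoders by a topological conjugacy, which places no constraint on norms. Under weight decay, the two architectures separate.

**Theorem 10.** *If $s>\frac d2+\frac6{d+3}$, every $f\in C^s(\Omega)$ is a uniform limit of stacks with two hidden layers and bounded sum of squared weights. If also $s<s_*$, a generic such $f$ belongs to no $\mathcal T_\infty(K)$.*

**Proof.** The second statement is Corollary 3.

For the first, let $\pi_0$ be a probability measure on neuron parameters that mixes three parts: the uniform measure on $\mathbb S^{d-1}\times[-\sqrt d,\sqrt d]$, the same measure with the sphere replaced by the coordinate vectors, and finitely many atoms whose neurons span the affine functions on $\Omega$. Define
$$\|g\|_{\mathcal H}=\inf\Big\{\|\gamma\|_{L^2(\pi_0)}:\ g=\int\gamma(a,b)\,\sigma(a\cdot x-b)\,d\pi_0\Big\}.$$
The proof of Fact 4 bounds this norm by $C\|g\|_{H^{(d+3)/2}}$. For functions of one coordinate, it also gives the bound $C\|g\|_{C^2}$.

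Let $\mathcal K=\overline{\operatorname{aco}}\{\sigma(g):\|g\|_{\mathcal H}\le1\}$. Its elements are limits of stacks with bounded weight decay. Indeed, given $\sum_jc_j\sigma(g_j)$, discretize $\pi_0$ into masses $\pi_i$ and average the coefficients $\gamma_j$ over the cells. Use the weights $\sqrt{\pi_i}(a_i,b_i)$, $\sqrt{|c_j|\pi_i}\,\gamma_{ji}$ and $\operatorname{sign}(c_j)\sqrt{|c_j|}$ in the three layers.

Expand $f$ in sufficiently smooth, compactly supported tensor wavelets. At each dyadic scale $h$, this gives boundedly many terms $h^sF$ with
$$F=\sum_n\beta_n\prod_{i\le d}\psi_i(x_i/h-n_i),\qquad|\beta_n|\lesssim1.$$
Group the points $hn$ into cubes $Q$ of side $r=h^{4/(d+3)}$. Let $\zeta_Q$ be a bump at scale $r$ that equals one on the corresponding supports. For independent signs $\varepsilon_{i,k}$, put
$$v_i=\sum_k\varepsilon_{i,k}\psi_i(x_i/h-k),\qquad C_Q=\sum_{hn\in Q}\beta_n\prod_i\varepsilon_{i,n_i},\qquad \Xi=\max_Q|C_Q|.$$
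Then $F=\mathbb E\big[(\sum_QC_Q\zeta_Q)\prod_iv_i\big]$. Bonami's inequality $\|C_Q\|_{L^k}\le k^{d/2}\|C_Q\|_{L^2}$ gives $\mathbb E\,\Xi\lesssim(r/h)^{d/2}\log^{d/2}(2/h)$.

The functions $v_i$ and $\Xi^{-1}\sum_QC_Q\zeta_Q$ are bounded and have $\mathcal H$-norm $O(h^{-2})$. By Fact 4(c), $F\in\Gamma_h\mathcal K$ with
$$\Gamma_h\lesssim h^{-2}\,\mathbb E\,\Xi\lesssim h^{-d/2-6/(d+3)}\log^{d/2}(2/h).$$
The series $\sum_hh^s\Gamma_h$ converges. ∎

## 6 Discussion

At the level of exponents, the double continuum limit is larger than a shallow network and no larger than a composition of two. The second block helps because one neuron can serve many regions of the input space. Later blocks do not help because the features available at all depths lie in a single ellipsoid with rapidly decreasing axes. Stacking permits a larger ellipsoid, which accounts for Theorem 10.

These statements concern a fixed cost $K$. The constant in Theorem 2 grows rapidly with $K$, so depth may still greatly reduce the cost of particular functions. We have not settled the endpoint $s=s_*$, the subpolynomial factors, or dimension two. Nor do we claim that training finds the representations constructed here.

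## Appendix A. Proof of Proposition 6

Fix a large integer $J$. Implied constants may depend on $J$, but exponents denoted by $C$ depend only on $d$. Put
$$r=h^{2/(2d+1)},\quad M=\lceil(r/h)^{1/(2J)}\rceil,\quad\Delta_j=M^{-j},\quad r_j=r\Delta_j,\quad\delta=r_J\asymp\sqrt{rh}.$$
For small $h$ we have $M\ge4$ and $\delta\ge h$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$.

In dimensions $k=1$ and $k=d-1$, let $\chi$ be smooth and supported in $(-\frac14,\frac54)^k$, with integer translates summing to one. Let $\zeta$ be smooth, equal to one on that cube, and supported in $(-1,2)^k$.

### Step 1. Localization

For $n\in\mathbb Z^{d-1}$, let $n^{(j)}=\lfloor n/M^{J-j}\rfloor$, coordinatewise. Then $\zeta(y/r_j-n^{(j)})=1$ on the support of $\chi(y/\delta-n)$. Sort the terms of
$$F=\sum_{m,n}F\,\chi(t/r-m)\,\chi(y/\delta-n)$$
by the residues of $m,n^{(0)},\dots,n^{(J)}$ modulo $4$. There are boundedly many classes, so it suffices to treat the sum $F^\sharp$ over one class.

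An index is *admissible* if it has the residue prescribed for its level, and $\sum'$ denotes a sum over admissible indices. At each level, the admissible translates of $\zeta$ have disjoint supports. Call $n$ a *column* if every $n^{(j)}$ is admissible.

### Step 2. The Ridgelet Transform on a Column

Choose a real, band-limited Schwartz function $\tilde\chi(y)$ that is positive on the support of $\chi$. Put
$$F_{m,n}(t,y)=F(t+mr,y+\delta n)\,\tilde\chi(y/\delta).$$
Choose an even real $\psi\in C_c^\infty(\mathbb R)$ with $\widehat\psi\ne0$ on $[-2C_0,2C_0]$. Choose an even real $\rho$ with $\widehat\rho\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\widehat\rho\,\widehat\psi=(2\pi)^{1-d}|\tau|^{d-1}$ for $1\le|\tau|\le C_0$. Define
$$c_{m,n}(\xi,b)=h^{-d-1}\iint F_{m,n}(t,y)\,\rho\Big(\frac{b-t+\xi\cdot y}{h}\Big)\,dt\,dy.$$

Its Fourier transform in $b$ is $h^{-d}\widehat\rho(h\tau)\widehat{F_{m,n}}(\tau,-\tau\xi)$. Hence $c_{m,n}$ vanishes unless $|\xi|\lesssim1$. The substitution $\omega'=-\tau\xi$ in Fourier inversion gives
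$$F_{m,n}(t,y)=\iint c_{m,n}(\xi,b)\,\psi\Big(\frac{t-\xi\cdot y-b}{h}\Big)\,d\xi\,db.\tag{6}$$
On the support of $\chi(t/r)\chi(y/\delta)$, only a fixed box $B_0=\{|\xi|\lesssim1,\ |b|\lesssim r\}$ contributes to (6).

We need two estimates. Direct integration gives
$$r^2|c_{m,n}|^2\lesssim r^2h^{-2d}\delta^{2d-2}\lesssim(r/h)^{d+1}.\tag{7}$$
Next, let $\delta/r\le\Delta\le1$ and $B=\{|\xi-\xi_0|\lesssim\Delta,\ |b-b_0|\lesssim r\Delta^2\}$. Then
$$\frac1{r\Delta^{d+1}}\iint_B|c_{m,n}|^2\lesssim M^dh^{-d-1}(\delta/\Delta)^{d-1}.\tag{8}$$

To prove (8), note that by Plancherel's identity the integral operator defining $c_{m,n}$ has squared $L^2$ operator norm $O(h^{-d-1})$. Apply this to the restriction of $F_{m,n}$ to
$$Z=\{|y|\le M\delta,\ |t-\xi_0\cdot y-b_0|\le C'Mr\Delta^2\},$$
which has volume $O(M^d\delta^{d-1}r\Delta^2)$. Take $C'$ large. Outside $Z$, for $(\xi,b)\in B$, either $|y|>M\delta$ or $|t-\xi\cdot y-b|\ge Mh$. Since $M$ is at least a fixed positive power of $1/h$, Schwartz decay makes this contribution to $c_{m,n}$ smaller than any power of $h$.

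### Step 3. A Random Surface and Random Signs

Choose a set $\mathcal P$ of $2J^2$ primes between $M$ and $O(M)$, using Bertrand's postulate. A nonzero integer of absolute value less than $M^{J+1}$ has at most $J$ divisors in $\mathcal P$. This gives the following *isolation property*.

> Among at most $2J$ distinct lattice points whose coordinates differ by less than $M^{J+1}$, each point is incongruent to all the others modulo some $p\in\mathcal P$.

Take independent signs indexed by a prime and a residue vector, and put $\varepsilon_n=\prod_{p\in\mathcal P}\varepsilon_{p,\,n\bmod p}$. For any $2J$ points as above, the signs $\varepsilon_n$ are independent.

Independently, take affine functions $A_{j,p,\nu}$ on $\mathbb R^{d-1}$ whose coefficient vectors are independent and uniform on $[-1,1]^d$. Take one more, $A_0$, with coefficients uniform on $[-T,T]^d$, where $T$ is a large constant. Define
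$$\Sigma(y)=r\sum_\nu{}'(\zeta A_0)\Big(\frac yr-\nu\Big)+\sum_{j=1}^J\sum_{p\in\mathcal P}r\Delta_j^2\sum_\nu{}'(\zeta A_{j,p,\,\nu\bmod p})\Big(\frac y{r_j}-\nu\Big).$$

For a column $n$, this function is affine on the support of $\chi(y/\delta-n)$. Write it there as $b_n+\xi_n\cdot(y-\delta n)$. Each level-$j$ coefficient vector that affects $(\xi_n,b_n)$ adds to it a uniform random point of a parallelepiped. That parallelepiped has volume $\asymp r\Delta_j^{d+1}$ and lies in a box as in (8), with $\Delta=\Delta_j$.

For large $T$, the level-zero parallelepiped contains $B_0$ after translation by any value of the other terms. Thus $(\xi_n,b_n)$ has density exactly $(2T)^{-d}r^{-1}$ on $B_0$.

### Step 4. An Exact Representation

Let $Q=(m,\nu)$ range over the admissible pairs for which $\chi_Q(x)=\chi(t/r-m)\zeta(y/r-\nu)$ does not vanish identically on $\Omega$. There are $O(r^{-d})$ such pairs. Put
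$$Z_{m,n}=(2T)^dr\,(c_{m,n}\mathbf 1_{B_0})(\xi_n,b_n),\qquad C_Q=\sum_{\text{columns }n:\ n^{(0)}=\nu}\varepsilon_nZ_{m,n}.$$
Define the functions
$$u=\sum_QC_Q\chi_Q,\qquad \varphi=\sum_m{}'\zeta(t/r-m)(t-mr)-\Sigma(y),$$
$$v=\sum_n{}'(\chi/\tilde\chi)(y/\delta-n),\qquad v_p=\sum_n{}'\varepsilon_{p,\,n\bmod p}\,\zeta(y/\delta-n).$$
In the last two sums, $n$ need only be admissible at level $J$. We claim that on $\Omega$,
$$F^\sharp=\mathbb E\Big[u\,v\,\psi(\varphi/h)\prod_{p\in\mathcal P}v_p\Big].\tag{9}$$

At a given point, at most one $Q=(m,\nu)$ contributes to $u$, and at most one $n$ contributes to $v$. If both exist, then $\prod_pv_p=\varepsilon_n$. By pairwise independence, averaging $C_Q\varepsilon_n$ over the signs gives $Z_{m,n}$ when $n$ is a column with $n^{(0)}=\nu$, and zero otherwise.

In the first case, $\varphi=t-mr-b_n-\xi_n\cdot(y-\delta n)$. By (6) and the density found in Step 3,
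$$\mathbb E[Z_{m,n}\psi(\varphi/h)]=F(x)\,\tilde\chi(y/\delta-n).$$
This proves (9).

### Step 5. The Size of the Coefficients

Fix $Q$, omit $m$, and sum only over the columns in $C_Q$. Put $W=M^{2d}(r/h)^{d+1}$. We claim that for $0\le i<J$,
$$\mathbb E\Big[Z_{n_1}^2\cdots Z_{n_i}^2\sum_nZ_n^2\Big]\lesssim W\,\mathbb E\big[Z_{n_1}^2\cdots Z_{n_i}^2\big].\tag{10}$$
The terms with $n\in\{n_1,\dots,n_i\}$ are covered by (7).

For any other $n$, let $j$ be the first level at which $n^{(j)}\notin\{n_1^{(j)},\dots,n_i^{(j)}\}$, with $j=0$ if $i=0$. By isolation, some level-$j$ coefficient vector affects $(\xi_n,b_n)$ and none of the earlier pairs. Condition on all other variables. By (8), the conditional expectation of $Z_n^2$ is
$$O\big(M^dr^2h^{-d-1}(\delta/\Delta_j)^{d-1}\big).$$
There are at most $J(Mr\Delta_j/\delta)^{d-1}$ columns with this value of $j$. Summing over $n$ and $j$ proves (10).

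By $2J$-wise independence, Khintchine's inequality applies to the moment of order $2J$. With (10), it gives $\mathbb E\,C_Q^{2J}\lesssim W^J$. Therefore $\Xi=\max_Q|C_Q|$ satisfies
$$\mathbb E\,\Xi\lesssim r^{-d/(2J)}M^d(r/h)^{(d+1)/2}.$$

### Step 6. The Cost

By Fact 4(a), the vector map $(\chi_Q)_Q$ has norm $O(r^{-(d+3)/2})$. The vector $(C_Q/\Xi)_Q$ has length $O(r^{-d/2})$. Thus $u/\Xi$ has price $O(r^{-d-3/2})=O(1/(rh))$.

Each of $\varphi/h$, $v$ and $v_p$ is a combination, with bounded coefficients, of $O(M^{d-1})$ fixed periodic functions. Their periods are at most $O(M)$ times their scales. Since
$$\frac{r\Delta_j^2}{h}\,r_j^{-2}=\frac1{rh}\asymp\delta^{-2},$$
Fact 4(b) bounds all these prices by $O(M^C/(rh))$.

The factors $u/\Xi$, $v$ and $v_p$ are uniformly bounded, and $\psi$ has compact support. Lemma 5 therefore applies to (9) and gives
$$[F^\sharp]\lesssim M^Cr^{-d/(2J)}\,r^{(d-1)/2}h^{-(d+3)/2}\lesssim h^{-s_*-C/J}.$$
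Choose $J>C/\vartheta$. ∎

## Appendix B. Proof of Proposition 8

We use two classical results.

**Fact 11.**

(a) (Bronshtein, 1976.) *The convex functions on $\Omega$ with values and Lipschitz constants bounded by a fixed constant have uniform entropy $O(\delta^{-d/2})$ at accuracy $\delta$.*

(b) (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986.) *If $(v_x)_{x\in X}$ are vectors of norm at most one in a Euclidean space, then $\{(\langle\theta,v_x\rangle)_x:|\theta|\le1\}$ has supremum-norm entropy $O(\delta^{-2}\log(2|X|))$ at accuracy $\delta$.*

All scales below lie between fixed powers of $\epsilon_0$. A bounded subset of an $n$-dimensional normed space therefore has entropy $O(n\Lambda)$ at these scales.

### Step 1. Covering by Caps

Let $\Phi$ be convex and $C$-Lipschitz on $\mathbb R^d$, and let $0<r\le1$. A *$(\Phi,r)$-cap* is a set
$$\{x\in X:\ |x-x_0|\le(d+4)r,\ \ \Phi(x)\le A(x)+(d+4)r^2\},$$
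where $x_0\in X$ and $A$ is affine with $A\le\Phi$ on $\Omega$. For fixed $\Phi$ and $r$, there are at most $|X|^C$ caps, because the second condition cuts the points $(x,\Phi(x))$ by a half-space.

Consider the approximate subdifferential
$$\partial_r\Phi(x)=\{\xi:\ \Phi(y)\ge\Phi(x)+\xi\cdot(y-x)-r^2\text{ for all }y\in\mathbb R^d\}.$$
It is nonempty, convex and uniformly bounded.

**Lemma 12.** *The grid $X$ is covered by $O(r^{-d})$ caps. For $0<\ell\lesssim1$, the set where $\operatorname{diam}\partial_r\Phi\ge\ell$ is covered by $O(\Lambda\ell^{-1}r^{1-d})$ caps.*

**Proof.** The sets $x+\partial_r\Phi(x)$ lie in a fixed bounded region. Tile it by $O(r^{-d})$ cubes of side $r$.

Suppose that $x+\xi$ and $x_0+\xi_0$ lie in the same cube, where $\xi\in\partial_r\Phi(x)$ and $\xi_0\in\partial_r\Phi(x_0)$. The defining inequalities give $(\xi-\xi_0)\cdot(x-x_0)\ge-2r^2$. Hence
$$|x-x_0|^2+|\xi-\xi_0|^2\le(d+4)r^2.$$
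The affine minorant $A(y)=\Phi(x_0)+\xi_0\cdot(y-x_0)-r^2$ satisfies
$$\Phi(x)-A(x)\le(\xi-\xi_0)\cdot(x-x_0)+2r^2\le(d+4)r^2.$$
Thus all $x$ whose sets meet a given cube lie in one cap. This proves the first assertion.

A convex set of diameter at least $\ell$ meets at least $c\ell/r$ cubes. By a union bound over $X$, a random selection of $C\Lambda\ell^{-1}r^{1-d}$ cubes meets all the relevant sets with positive probability. ∎

### Step 2. Removing Local Affine Parts

Partition a union of $n$ caps into at most $n$ cells, each contained in a cap. In each cell, choose a simplex $v_0,\dots,v_k$ of maximal volume within the affine hull of the cell. The barycentric coordinates $\beta_i(x)$ of every point of the cell have absolute value at most one. Put
$$Rg(x)=g(x)-\sum_i\beta_i(x)g(v_i).$$
The operator $R$ annihilates affine functions and has supremum operator norm at most $d+2$. The operator $1-R$ has rank at most $(d+1)n$.

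Let $T(x)=(x,v_0,\dots,v_k)$, let $\bar x$ be its mean, and define the linear functional
$$G_x(\Psi)=\sum_{y\in T(x)}\big(\Psi(y)-\Psi(\bar x)\big).$$
For convex $\Psi$, subtracting a supporting affine function at $\bar x$ shows that $|R\Psi(x)|\le G_x(\Psi)$. Applying this to $\Psi\pm g$ gives the first inequality below. The second follows from the definition of a cap.
$$|Rg(x)|\le G_x(\Psi)\ \text{ if $\Psi$ controls $g$};\qquad G_x(\Phi)\lesssim r^2.\tag{11}$$

### Step 3. The Ellipsoid on a Union of Caps

Write $\mathcal E=\mathcal E_{\mathcal N}$. Let $\Phi_{\mathcal N}$ be the average of the controls of $\phi_1,\dots,\phi_N\in3\mathcal D$.

**Lemma 13.** *If $S$ is a union of at most $n$ $(\Phi_{\mathcal N},r)$-caps, then $H_\infty(\mathcal E|_S,r^{3/2}/n)\lessapprox n$.*

**Proof.** The Lipschitz bound gives $|R\phi_j(x)|\lesssim r$. By (11), the average of $|R\phi_j(x)|$ over $j$ is $O(r^2)$. In the normalized Euclidean norm, we therefore have $|R\phi(x)|\lesssim r^{3/2}$.

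By the definition of $\|\cdot\|_{\mathcal N}$, there is a $k$ with $\dim V_k\lessapprox n$ such that every $g\in\mathcal E$ has a coefficient vector $\theta=\theta'+\theta''$, where $\theta'\in V_k$ and $|\theta''|\le n^{-1/2}$. On $S$,
$$g=(1-R)g+\langle\theta',R\phi\rangle+\langle\theta'',R\phi\rangle.\tag{12}$$
The first two terms range over bounded subsets of fixed spaces of dimension $\lessapprox n$. Apply Fact 11(b) to the third. ∎

Taking $S=X$ and $n\asymp r^{-d}$ gives
$$H_\infty(\mathcal E,\lambda)\lessapprox\lambda^{-\alpha}.\tag{13}$$
With the same choice, the operator $\theta\mapsto\langle\theta,R\phi\rangle\in L^2(\mu)$ has Hilbert–Schmidt norm $O(r^{3/2})$. The last term of (12) is thus within $O(r^{3/2}/n)$ of the span of its first $n$ left singular vectors. This proves Proposition 8(a).

### Step 4. The Kinks of One Neuron

For (b), we may assume that $\epsilon$ is small. Put $h=\epsilon^{1/s_*}$ and $r=h^{2/(2d+1)}$, so that
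$$h=r^{d+1/2},\qquad\epsilon^2=h^{d+3}r^{1-d},\qquad\epsilon\le h^2.$$
Write an element of $\operatorname{aco}\sigma(\mathcal E)$ as $f=\mathbb E[\varsigma\,\sigma(g)]$, with $g\in\mathcal E$ and $\varsigma=\pm1$. For each $g$, fix a control $\Psi_g$ of $\sigma(g)$ witnessing $\sigma(g)\in C\mathcal D$.

By Fact 11(a), the convex function $\mathbb E\Psi_g$ has a description $\widetilde\Psi$ of length $O(h^{-d})$, accurate to $h^2$ on all of $\Omega$. Fix a cover of $X$ by $O(h^{-d})$ $(\widetilde\Psi,h)$-caps. From now on, $R$ and $T(x)$ refer to this cover.

The function $(1-R)f$ has a description of length $\lessapprox h^{-d}$. It remains to describe $Rf=\mathbb E[\varsigma u_g]$, where $u_g=R\sigma(g)$. The Lipschitz bound and (11) give, for every $x\in X$,
$$|u_g(x)|\le C_2h,\qquad\mathbb E|u_g(x)|\lesssim h^2.\tag{14}$$

We claim that for $\epsilon\le\lambda\le C_2h$,
$$H_\infty(\{u_g:g\in\mathcal E\},\lambda)\lessapprox(h/\lambda)\,r^{1-d}.\tag{15}$$
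For $\lambda\le hr$, this follows from (13), since $\alpha<1$ and $(hr)^{-\alpha}=r^{-d}$.

Now let $\lambda>hr$. Let $S_g$ be the union of the tuples $T(x)$ for which $|u_g(x)|>\lambda$. For such a tuple, choose subgradients $\xi_y$ of $\Psi_g$ at its points. Then
$$\lambda<G_x(\Psi_g)\le\sum_{y\in T(x)}(\xi_y-\xi_x)\cdot(y-\bar x)\lesssim h\max_y|\xi_y-\xi_x|.$$
The tuple has diameter $O(h)=o(r^2)$. Hence every $\xi_y$ belongs to $\partial_r\Psi_g$ at every point of the tuple. Adding a subgradient of $\Phi_{\mathcal N}$ shows that
$$\operatorname{diam}\partial_r(\Psi_g+\Phi_{\mathcal N})\gtrsim\lambda/h\quad\text{on }S_g.$$
By Lemma 12, $S_g$ is covered by $n=\lceil C\Lambda(h/\lambda)r^{1-d}\rceil$ caps of $\Psi_g+\Phi_{\mathcal N}$.

Each of these caps lies in a $(\Phi_{\mathcal N},r)$-cap. Indeed, if $A\le\Psi_g+\Phi_{\mathcal N}$, the separation theorem gives an affine $A'$ with $A-\Psi_g\le A'\le\Phi_{\mathcal N}$.

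The family of $(\Phi_{\mathcal N},r)$-caps does not depend on $g$. We can therefore describe a union $S\supset S_g$ of $n$ such caps with length $O(n\Lambda)$. Since $r^{3/2}/n\le\lambda/(d+2)$, Lemma 13 describes $g|_S$ by some $\tilde g$, with accuracy $\lambda/(d+2)$ and length $\lessapprox n$.

Approximate $u_g(x)$ by $R\sigma(\tilde g)(x)$ when $T(x)\subset S$, and by zero otherwise. The error is at most $\lambda$. This proves (15).

### Step 5. Sampling

Let $\lambda_k=2^{-k}C_2h$, and stop at the last index with $\lambda_k\ge\epsilon$. Put $u_g^0=0$. For $k\ge1$, take the element of a net from (15) that approximates $u_g$ within $\lambda_k$. Shrink each of its values toward zero by $\lambda_k$, stopping at zero, and call the result $u_g^k$.

Pointwise, $u_g^k$ lies between $0$ and $u_g$, and is within $2\lambda_k$ of $u_g$. By (14), the increments $D_k=u_g^k-u_g^{k-1}$ satisfy
$$|D_k|\le\min(4\lambda_k,|u_g|),\qquad\mathbb E\,D_k(x)^2\lesssim\lambda_kh^2.$$

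Apply Bernstein's inequality and a union bound over $X$, using $\epsilon\le h^2$. Some average of $\lessapprox\lambda_kh^2/\epsilon^2$ samples approximates $\mathbb E[\varsigma D_k]$ uniformly within $\epsilon/\Lambda$. By (15), each sample has a description of length $\lessapprox(h/\lambda_k)r^{1-d}$.

There are $O(\Lambda)$ levels. The total error is $O(\epsilon)$, and the total length is
$$\lessapprox h^{-d}+h^3r^{1-d}\epsilon^{-2}=2\epsilon^{-P}.$$
This proves Proposition 8(b). ∎
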